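# Convex-Composite Representability of Lower-C¹ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A function is amenable if it is locally the composition of a closed proper convex function on a finite-dimensional space with a $C^1$ mapping, subject to the basic constraint qualification. Finite amenable functions are lower-$C^1$, that is, semiconvex with some concave modulus. We determine the moduli for which the converse holds. In one variable it holds for all of them. In two or more variables it holds exactly when the modulus is $O(h^\alpha)$ for some $\alpha>0$; for every other modulus there is a semiconvex function that is amenable at no point. For $0<\beta<\alpha<1$, a single explicit inner mapping of class $C^{1,\beta}$ locally represents all lower-$C^{1,\alpha}$ functions on $\mathbb R^n$. This mapping also yields an intrinsic description of the extended real-valued amenable functions whose inner mapping can be chosen with Hölder derivative.

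**Keywords** Convex-composite · Amenable function · Lower-$C^1$ function · Semiconvexity · Basic constraint qualification · Smoothing

**Mathematics Subject Classification** 49J52 · 26B25 · 26B40 · 90C26

## 1 Introduction

Compositions $\phi=f\circ G$ of a closed proper convex function $f$ on $\mathbb R^m$ with a continuously differentiable mapping $G$ are a principal route by which convex analysis reaches nonconvex problems. Under the basic constraint qualification, they are the *amenable* functions of Poliquin and Rockafellar [11, 13]. Burke and Hoheisel [4] showed that smoothing $f$ by infimal convolution gives monotone, epi-convergent and gradient consistent approximations of every such function. Their theory presupposes a representation $\phi=f\circ G$. We ask when one exists.

Three variants of this question have short answers.

- Without the constraint qualification, every proper lower semicontinuous function that is bounded below qualifies. It is a supremum of functions $c-k\|x-a\|^2$, hence a closed convex function of $(x,\|x\|^2)$.
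- If $f$ may be defined on a Banach space, every lower-$C^1$ function $\max_{s\in S}g(\cdot,s)$ factors through $C(S)$.
- If $G$ must be $C^2$ or $C^{1,1}$, the finite amenable functions are the lower-$C^2$ functions. These become locally convex when a multiple of $\|x\|^2$ is added, by a theorem of Rockafellar [12], [13, Theorem 10.33].

The setting of [4, Theorem 5.3], with $G\in C^1$ and $m<\infty$, is different. Necessary conditions are known. Finite amenable functions are lower-$C^1$ in the sense of Spingarn [15], and Lewis, Nicolae and Tian [9] established an approximate convexity property of amenable sets. In the other direction, Rockafellar's device fails as soon as the quadratic modulus is weakened; see, e.g., the introduction of [2]. It already fails for the lower-$C^{1,\alpha}$ functions of Daniilidis and Malick [7], which are the locally paraconvex functions of Rolewicz [14]. We are not aware of an earlier representation theorem for these classes, nor of a lower-$C^1$ function on $\mathbb R^n$ that was known not to be amenable.

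Lower-$C^1$ functions are graded by their modulus of semiconvexity $\mu$ (Definition 2.3). Our main result settles the question for every modulus and every dimension.

**Theorem 1.1** *Let $n\ge1$ and let $\mu$ be a modulus. Then the following are equivalent:*

i) *Every function that is $\mu$-semiconvex near a point of $\mathbb R^n$ is amenable at that point.*

ii) *$n=1$, or $\mu(h)=O(h^\alpha)$ as $h\downarrow0$ for some $\alpha>0$.*

Both directions hold in a stronger form. For $0<\beta<\alpha<1$, one inner mapping of class $C^{1,\beta}$ serves all lower-$C^{1,\alpha}$ functions on $\mathbb R^n$, just as $x\mapsto(x,\|x\|^2)$ serves all lower-$C^2$ functions. When ii) fails, there is a $\mu$-semiconvex function that is amenable nowhere.

The inner mapping is built from Weierstrass series, and it uses two ideas from other fields. Dyadic scales are distributed cyclically among orthogonal subspaces, as in Assouad's embedding theorem [1]. Interactions between different scales are then compensated by paraproducts, in the spirit of Bony [3]. The negative result rests on a rank estimate: $m+1$ kinks that oscillate at widely separated scales cannot come from a convex function of $m$ variables.

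Section 2 collects definitions and elementary facts. The inner mapping is constructed in Section 3 and applied to extended real-valued functions in Section 4. Section 5 proves that the Hölder condition is necessary for $n\geq2$, and Section 6 treats $n=1$. Section 7 records what remains open.

*Notation:* We write $\Gamma(\mathbb R^m)$ for the proper, lower semicontinuous (lsc), convex functions on $\mathbb R^m$. The indicator and the normal cone of a convex set $D$ are $\delta_D$ and $N_D$. The regular and limiting subdifferentials are $\hat\partial$ and $\partial$, as in [13]. Norms are Euclidean, and $B_r$ is the closed ball of radius $r$ about the origin. A mapping is $C^{1,\beta}$ if its derivative is locally $\beta$-Hölder.

## 2 Preliminaries

**Definition 2.1** Let $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $\bar x\in\operatorname{dom}\phi$. A *representation of $\phi$ at $\bar x$ through $\mathbb R^m$* consists of $f\in\Gamma(\mathbb R^m)$ and a $C^1$ mapping $G$ such that $\phi=f\circ G$ near $\bar x$ and the *basic constraint qualification* holds:
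$$N_{\operatorname{dom}f}(G(\bar x))\cap\ker G'(\bar x)^T=\{0\}.\tag{BCQ}$$
If a representation exists, $\phi$ is *amenable* at $\bar x$. If $G$ can be chosen $C^{1,\beta}$ for some $\beta\in(0,1)$, we call $\phi$ *Hölder amenable* at $\bar x$.

Under BCQ at $\bar x$, the chain rule [13, Theorem 10.6] gives
$$\hat\partial\phi(\bar x)=\partial\phi(\bar x)=G'(\bar x)^T\partial f(G(\bar x)).\tag{1}$$

**Lemma 2.2** *Let $f\in\Gamma(\mathbb R^m)$, let $G$ be $C^1$ near $\bar x$, and let $G(\bar x)\in\operatorname{dom}f$.*

a) *If $G(\bar x)+G'(\bar x)d\in\operatorname{int}\operatorname{dom}f$ for some $d$, then BCQ holds at $\bar x$. The converse is true if $\operatorname{dom}f$ has interior points.*

b) *If BCQ holds at $\bar x$ and $f\circ G$ is finite near $\bar x$, then $G(\bar x)\in\operatorname{int}\operatorname{dom}f$. In particular, $f$ is Lipschitz near $G(\bar x)$.*

*Proof* a) For such a $d$, every nonzero normal $y$ satisfies $\langle y,G'(\bar x)d\rangle<0$. Conversely, suppose that $G(\bar x)+\operatorname{rge}G'(\bar x)$ misses the nonempty set $\operatorname{int}\operatorname{dom}f$. Separating the two gives a nonzero normal in $\ker G'(\bar x)^T$.

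b) Otherwise there is a nonzero $y\in N_{\operatorname{dom}f}(G(\bar x))$. Then $\bar x$ locally maximizes $\langle y,G\rangle$, so $G'(\bar x)^Ty=0$. □

**Definition 2.3** A *modulus* is a continuous, concave, nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$. A function $\phi$ is *$\mu$-semiconvex near $\bar x$* if it is finite on an open ball $U$ about $\bar x$, and there are $\kappa>0$ and vectors $v_x$ with $\|v_x\|\le\kappa$ such that
$$\phi(x')\ge\phi(x)+\langle v_x,x'-x\rangle-\kappa\|x'-x\|\,\mu(\|x'-x\|)\qquad\forall x,x'\in U.\tag{2}$$
For $\mu(h)=h^\alpha$ we say that $\phi$ is *lower-$C^{1,\alpha}$* near $\bar x$.

Recall that $\phi$ is *lower-$C^1$* if locally $\phi=\max_{s\in S}g(\cdot,s)$, with $S$ compact and $g,\nabla_xg$ jointly continuous. This holds near $\bar x$ if and only if $\phi$ is $\mu$-semiconvex near $\bar x$ for some modulus; cf. [5, 7]. One direction follows from the uniform continuity of $\nabla_xg$. For the other, replacing $h\mu(h)$ in (2) by $\int_0^{2h}\mu$ gives a relatively compact family of $C^1$ minorants.

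If $f$ is convex and Lipschitz and $G'$ has modulus of continuity $\mu$, then $f\circ G$ satisfies (2) with $v_x\in G'(x)^T\partial f(G(x))$. By Lemma 2.2 b), finite amenable functions are therefore lower-$C^1$. Likewise, finite Hölder amenable functions are lower-$C^{1,\beta}$ for some $\beta$.

## 3 A Universal Inner Mapping

Each point of the paraboloid $x\mapsto(x,\|x\|^2)$ is exposed by a hyperplane with a quadratic gap. We construct an embedding for which the gap at every point is at least $\|x'-x\|^{1+\alpha}$.

For $\gamma\in(0,1)$ and $h>0$, splitting the following sum at $2^kh=1$ gives
$$\sum_{k\ge0}2^{-k\gamma}\min\{2,2^kh\}\le C_\gamma h^\gamma,\qquad C_\gamma:=\frac1{1-2^{\gamma-1}}+\frac2{1-2^{-\gamma}}.\tag{3}$$

**Theorem 3.1** *Let $n\ge1$ and $0<\beta<\alpha<1$. There are $m\in\mathbb N$, a $C^{1,\beta}$ mapping $G:\mathbb R^n\to\mathbb R^m$ whose first $n$ components are $x_1,\dots,x_n$, and a bounded mapping $Y:\mathbb R^n\to\mathbb R^m$ such that*
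$$\langle Y(x),G(x')-G(x)\rangle\le-\|x'-x\|^{1+\alpha}\qquad\text{whenever }\|x'-x\|\le2.\tag{4}$$
*For $\alpha\le1/2$ and $\beta=\alpha/2$, one can take $m\le Cn\alpha^{-1}\log(1/\alpha)$ with an absolute constant $C$.*

*Proof* Put $\theta:=\alpha-\beta$, and choose an integer $q$ so large that
$$\eta:=\frac1{2^{q\beta}-1}+\frac1{2^{q\theta}-1}\le\frac1{6C_\alpha}.$$
Identify $\mathbb R^{2q}$ with $\mathbb C^q$, keeping the real inner product. Let $e_k$ be the standard basis vector of $\mathbb C^q$ with index $k$ modulo $q$. For $k\ge0$ and $t\in\mathbb R$, set
$$p_k(t):=2^{-k\theta}\exp(\mathrm i2^kt)\,e_k,\qquad z_k(t):=2^{-k\beta}\,\mathrm i\exp(\mathrm i2^kt)\,e_k .$$
Define
$$p:=\sum_kp_k,\qquad z:=\sum_kz_k,\qquad c:=\sum_{k<l}\langle p_k,z_l\rangle,\qquad b:=\sum_{k>l}\langle p_k,z_l\rangle .$$
All four series converge absolutely and uniformly to bounded functions.

By (3), $z$ is $\beta$-Hölder. The function $\langle\sum_{k<l}p_k,z_l\rangle$ is $O(2^{-l\beta})$ and its derivative is $O(2^{l(1-\beta)})$. Summing over $l$ and using (3) shows that $c$ is also $\beta$-Hölder. Let $Z$ and $W$ be primitives of $z$ and $c$.

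Since $\langle p_k(t),z_k(u)\rangle=-2^{-k\alpha}\sin(2^k(u-t))$, we have
$$\langle p(t),z(u)\rangle-c(u)-b(t)=-\sum_k2^{-k\alpha}\sin(2^k(u-t))+R(t,u),\tag{5}$$
where
$$R(t,u)=\sum_{k<l}\langle p_k(t)-p_k(u),z_l(u)\rangle+\sum_{k>l}\langle p_k(t),z_l(u)-z_l(t)\rangle .$$
Only pairs with $k\equiv l\pmod q$ contribute to $R$. Summing first over the larger index and then using (3), we obtain
$$|R(t,u)|\le\eta\sum_k2^{-k\alpha}\min\{2,2^k|u-t|\}\le\tfrac16|u-t|^\alpha .$$

Now integrate (5) in $u$ from $t$ to $s$, where $h:=|s-t|\in(0,2]$. This gives
$$\langle p(t),Z(s)-Z(t)\rangle-(W(s)-W(t))-b(t)(s-t)\le-\sum_k\frac{1-\cos(2^kh)}{2^{k(1+\alpha)}}+\frac{h^{1+\alpha}}6 .$$
Every term of the last sum is nonnegative. For some $k\ge0$ the number $\xi:=2^kh$ lies in $[1,2]$, and the corresponding term is
$$h^{1+\alpha}\,\frac{1-\cos\xi}{\xi^{1+\alpha}}\ge h^{1+\alpha}\,\frac{1-\cos\xi}{\xi^2}\ge\frac{h^{1+\alpha}}3 .$$
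The right-hand side of the integrated inequality is therefore at most $-h^{1+\alpha}/6$.

Finally, let $m:=n(2q+1)+1$ and
$$G(x):=\Big(x,\;Z(x_1),\dots,Z(x_n),\;\sum_iW(x_i)\Big),$$
$$Y(x):=6n\big(-b(x_1),\dots,-b(x_n),\;p(x_1),\dots,p(x_n),\;-1\big).$$
The left-hand side of (4) is at most $-n\sum_i|x_i'-x_i|^{1+\alpha}\le-\|x'-x\|^{1+\alpha}$. The bound on $m$ follows from $C_\alpha=O(1/\alpha)$ for $\alpha\le1/2$. □

Note that (4) implies $G'(x)^TY(x)=0$ for all $x$.

**Theorem 3.2** *Let $0<\beta<\alpha<1$, and let $G$ be the mapping of Theorem 3.1. If $\phi$ is lower-$C^{1,\alpha}$ near $\bar x\in\mathbb R^n$, then $\phi=f\circ G$ near $\bar x$ for some Lipschitz convex function $f:\mathbb R^m\to\mathbb R$.*

*Proof* Let (2) hold with $\mu(h)=h^\alpha$ on a ball $U$ of radius at most $1$. Define
$$f(\zeta):=\sup_{x\in U}\big\{\phi(x)+\langle(v_x,0)+\kappa Y(x),\,\zeta-G(x)\rangle\big\}.$$
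Take $\zeta=G(x')$ with $x'\in U$. By (4) and (2), every term is at most $\phi(x')$, and the term with $x=x'$ equals $\phi(x')$. Hence $f\circ G=\phi$ on $U$. The slopes of the affine functions are bounded, so $f$ is finite and Lipschitz. □

Thus a finite function is Hölder amenable at a point if and only if it is lower-$C^{1,\alpha}$ near that point for some $\alpha\in(0,1)$. The next example shows why adding a smooth function cannot prove this.

*Example 3.3* For $\alpha\in(0,1)$, let $\phi(t):=\sum_k2^{-k(1+\alpha)}|\sin(2^kt)|$. Writing $|\sin|=\max\{\sin,-\sin\}$ and using (3), we see that $\phi$ is lower-$C^{1,\alpha}$. It is therefore amenable everywhere. However, the jumps of its derivative have infinite sum on every interval. So on no interval is $\phi$ the sum of a convex function and a $C^1$ function.

A universal inner mapping must have large dimension, and it must lose some Hölder regularity.

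**Proposition 3.4** *Let $\alpha\in(0,1)$, and let $G:\mathbb R^n\to\mathbb R^m$ be $C^1$. Suppose that, for every $a\in\mathbb R^n$, the $C^{1,\alpha}$ function $-\|\cdot-a\|^{1+\alpha}$ has a representation at $a$ with inner mapping $G$. Then $m\ge n/\alpha$, and $G$ is not $C^{1,\alpha}$.*

*Proof* By Lemma 2.2 b), the outer function has a subgradient $y_a$ at $G(a)$. For $x$ near $a$ it satisfies
$$\langle y_a,G(x)-G(a)\rangle\le-\|x-a\|^{1+\alpha}.\tag{6}$$
Let $E_j$ be the set of all $a$ for which (6) holds on $\{\|x-a\|<1/j\}$ with some $y_a\in B_j$. These sets are closed and cover $\mathbb R^n$. By Baire's theorem, some $E_j$ contains a cube $D$ of diameter less than $1/j$.

Adding (6) for two points $a,a'\in D$ gives $\|y_a-y_{a'}\|\ge c\|a-a'\|^\alpha$ with a constant $c>0$. A grid of mesh $h$ in $D$ thus produces on the order of $h^{-n}$ points of $B_j\subset\mathbb R^m$ that are $ch^\alpha$-separated. Comparing volumes as $h\downarrow0$ gives $n\le m\alpha$.

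Now suppose that $\|G(x)-G(a)-G'(a)(x-a)\|\le M\|x-a\|^{1+\alpha}$ on $D$. Partition $B_j$ into $Q$ pieces of diameter at most $1/(2M)$. On a segment of length $\ell$ in $D$, take $N$ points with spacing $\ell/N$. At least $N/Q$ of them have their vectors $y_a$ in one piece.

Fix $y$ in that piece, and let $g$ be $\langle y,G\rangle$ as a function of arclength on the segment. Since $G'(a)^Ty_a=0$, any two selected points $s,t$ satisfy
$$g(s)-g(t)-g'(t)(s-t)\le-\tfrac12|s-t|^{1+\alpha}.$$
Adding the inequality with $s$ and $t$ exchanged shows that $g'$ drops by at least $(\ell/N)^\alpha$ between consecutive selected points. The total drop is at least $(N/Q-1)(\ell/N)^\alpha$, which tends to infinity with $N$. This contradicts the boundedness of $g'$. □

## 4 Application to Extended Real-Valued Functions

When $\phi$ takes the value $+\infty$, its subgradients may be unbounded, and the error in (2) has to grow with them. Inequality (7) below is of this type. For $\alpha=1$ it expresses Poliquin's primal lower-nice property [10], which is known to be necessary for a representation with $G\in C^{1,1}$ [6]. Other exponents were studied by Kecis and Thibault [8].

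**Theorem 4.1** *Let $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lsc and $\bar x\in\operatorname{dom}\phi$. Then the following are equivalent:*

i) *$\phi$ is Hölder amenable at $\bar x$.*

ii) *For some $\alpha\in(0,1)$, there are local $C^{1,\alpha}$ coordinates $(u,w)\in\mathbb R^k\times\mathbb R^{n-k}$ centered at $\bar x$ in which $\phi=\psi(u)+\delta_{\{0\}}(w)$. Moreover, there are $\kappa>0$ and $d\in\mathbb R^k$ such that, for all $u,u'$ near $0$ and all $v\in\hat\partial\psi(u)$,*
$$\psi(u')\ge\psi(u)+\langle v,u'-u\rangle-\kappa(1+\|v\|)\|u'-u\|^{1+\alpha},\tag{7}$$
$$\|v\|\le\kappa+\langle v,d\rangle.\tag{8}$$

*Proof* i) ⇒ ii): Let $(f,G)$ be a representation with $G\in C^{1,\alpha}$. After a translation, $G(\bar x)=0$. Let $V$ be the span of $\operatorname{dom}f$, put $f_1:=f|_V$, and write $G=(G_1,G_2)\in V\times V^\perp$. Then
$$N_{\operatorname{dom}f}(0)=N_{\operatorname{dom}f_1}(0)\times V^\perp .$$
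By BCQ, $G_2'(\bar x)$ is surjective, so $w:=G_2(x)$ can be completed to $C^{1,\alpha}$ coordinates $(u,w)$. In these coordinates $\phi=\psi(u)+\delta_{\{0\}}(w)$, where $\psi:=f_1\circ H$ and $H(u):=G_1(u,0)$.

The pair $(f_1,H)$ satisfies BCQ at $0$. Indeed, let $y\in N_{\operatorname{dom}f_1}(0)$ and $H'(0)^Ty=0$. Then $(y,-\partial_wG_1(0)^Ty)$ lies in $N_{\operatorname{dom}f}(0)\cap\ker G'(0)^T$, so $y=0$.

By Lemma 2.2 a), some point $e=H'(0)d_0$ is interior to $\operatorname{dom}f_1$ in $V$. Choose $r,M>0$ such that $f_1\le M$ on $e+B_{3r}$ and $f_1\ge-M$ on $B_r$. For $u$ near $0$ we have $\|H(u)\|\le r$ and $\|H'(u)d_0-e\|\le r$. Hence $f_1\le M$ on $H(u)+H'(u)d_0+B_r$.

In particular, BCQ holds at every such $u\in\operatorname{dom}\psi$. By (1), each $v\in\hat\partial\psi(u)$ equals $H'(u)^Ty$ for some $y\in\partial f_1(H(u))$. The subgradient inequality on the ball $H(u)+H'(u)d_0+B_r$ gives
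$$r\|y\|\le2M-\langle v,d_0\rangle .$$
Since $\|v\|\le C\|y\|$, this proves (8). It also shows that $\|y\|\le C'(1+\|v\|)$. Now (7) follows from $\psi(u')\ge\psi(u)+\langle y,H(u')-H(u)\rangle$ and $H\in C^{1,\alpha}$.

ii) ⇒ i): It suffices to find a representation $(f,G)$ of $\psi$ at $0$ with Hölder derivative $G'$. The outer function $f(\zeta)+\delta_{\{0\}}(w)$ and the inner mapping $x\mapsto(G(u(x)),w(x))$ then represent $\phi$. The case $k=0$ is trivial.

For $k\ge1$, take $G$ and $Y$ from Theorem 3.1 on $\mathbb R^k$, with $\beta=\alpha/2$. Put
$$y(u,v):=(v,0)+\kappa(1+\|v\|)Y(u).$$
Then $G'(u)^Ty(u,v)=v$. There is a constant $C$ such that, for $u,u'\in B_1$,
$$\|y(u,v)\|\le C(1+\|v\|),\qquad\kappa\,|\langle Y(u),G(u')-G(u)\rangle|\le C\|u'-u\|^{1+\beta}.$$
Choose $r\in(0,1)$ so small that (7) and (8) hold on $B_r$, that $2Cr^\beta\le1$, and that $2C\|(G'(u)-G'(0))d\|\le1$ on $B_r$. Define
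$$f(\zeta):=\sup\big\{\psi(u)+\langle y(u,v),\zeta-G(u)\rangle\ \big|\ \|u\|<r,\ v\in\hat\partial\psi(u)\big\}.$$
By (4) and (7), $f\circ G\le\psi$ on $B_r$.

To prove equality at $u_0\in B_{r/4}$, let $u_j$ minimize $\psi+j\|\cdot-u_0\|^2$ over $B_r$. Let $m_j$ be the minimal value and $h_j:=\|u_j-u_0\|$. By lower semicontinuity, $m_j\uparrow\psi(u_0)$, and $h_j\to0$ if $\psi(u_0)<\infty$.

Comparison with the point $0$ gives $h_j\le r/2$ for large $j$. Thus $u_j$ is interior to $B_r$, and $v_j:=2j(u_0-u_j)\in\hat\partial\psi(u_j)$. Consequently,
$$f(G(u_0))\ge\psi(u_j)+2jh_j^2-C(1+2jh_j)h_j^{1+\beta}\ge m_j-Ch_j^{1+\beta}.$$
Letting $j\to\infty$ gives $f(G(u_0))\ge\psi(u_0)$, whether or not $\psi(u_0)$ is finite. In particular, $f\in\Gamma(\mathbb R^m)$.

It remains to check BCQ. For $\|e\|\le1/(2C)$, inequality (8) and the choice of $r$ give
$$\langle y(u,v),e-G'(0)d\rangle\le(1+\|v\|)-\langle v,d\rangle\le1+\kappa .$$
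Hence $f(G(0)-G'(0)d+e)\le\psi(0)+1+\kappa$, and Lemma 2.2 a) applies. □

For Lipschitz $\psi$, condition (8) holds with $d=0$. For an indicator function, it says that all nearby regular normals lie in one pointed cone.

*Remark 4.2* Let $\omega$ be a differentiable, supercoercive convex kernel with $\omega(0)\le0$, and put $\omega_\lambda:=\lambda\omega(\cdot/\lambda)$. Write $\#$ for infimal convolution. By [4, Theorem 5.3], the functions $\phi_\lambda:=(f\#\omega_\lambda)\circ G$ are $C^1$ and converge monotonically and epigraphically to $f\circ G$. Under BCQ at $\bar x$, they also satisfy
$$\operatorname*{Lim\,sup}_{x\to\bar x,\ \lambda\downarrow0}\nabla\phi_\lambda(x)=\partial(f\circ G)(\bar x).$$
Theorem 4.1 makes this construction available locally under condition ii), which refers to $\phi$ alone.

## 5 Necessity of the Hölder Condition

Let $k_l\ge1$ be integers, and let $N_l$ be positive multiples of $4$, such that
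$$N_{l+1}>2N_l\qquad\text{and}\qquad\varepsilon_l:=N_l^{-1/k_l}\to0 .$$
The intervals $I_l:=[1/N_l,2/N_l]$ are disjoint. Put $P_{l,j}:=N_l^{-j-1}$. For $j\ge1$ define
$$a_j(t):=\varepsilon_lP_{l,j}\sin^2(\pi t/P_{l,j})\qquad\text{if }t\in I_l\text{ and }j\le k_l,$$
and $a_j(t):=0$ otherwise. Each $a_j$ is $C^1$, because $a_j$ and $a_j'$ vanish at the endpoints of $I_l$ and $|a_j'|\le\pi\varepsilon_l$ on $I_l$. Our basic example is
$$\phi_0(t,w):=\sum_{j\ge1}2^{-j}\max\{a_j(t)-w,\,0\}.\tag{9}$$

**Lemma 5.1** *If $\varepsilon_l\le\mu(N_l^{-k_l-1})$ for all $l$, then $\phi_0$ is Lipschitz and satisfies (2) on all of $\mathbb R^2$.*

*Proof* Let $s,t\in I_l$, $j\le k_l$ and $h:=|s-t|$. Since $\varepsilon_l\le\mu(P_{l,j})$ and $\mu$ is concave and nondecreasing,
$$|a_j'(s)-a_j'(t)|\le2\pi^2\varepsilon_l\min\{1,h/P_{l,j}\}\le2\pi^2\mu(h).$$
Passing through endpoints of the intervals gives the bound $4\pi^2\mu(h)$ for all $s,t\in\mathbb R$. Each maximum in (9) therefore satisfies (2) with a constant independent of $j$, where $v_x$ is the gradient of an active branch. Now sum over $j$. □

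Recall that $\psi$ is *strictly differentiable* at $\bar x$ if $\psi(x')-\psi(x)-\langle\nabla\psi(\bar x),x'-x\rangle=o(\|x'-x\|)$ as $x,x'\to\bar x$.

**Proposition 5.2** *Let $m\in\mathbb N$, $K:=m+1$ and $E(m):=(K+1)(2Km+1)+1$. Suppose that $k_l>E(m)$ for all large $l$, and let $\psi$ be strictly differentiable at $0$. Then $\phi_0+\psi$ has no representation at $0$ through $\mathbb R^m$.*

*Proof* Suppose that $(f,G)$ is such a representation. By Lemma 2.2 b), there is $L\ge1$ such that $G$ is $L$-Lipschitz near $0$ and $f$ is $L$-Lipschitz near $G(0)$. Below, $C$ denotes constants that depend only on $m$ and $L$.

Fix a large $l$ and drop it from the notation. Put
$$A_j:=\varepsilon P_j,\qquad\sigma:=2^{-K-1}\varepsilon,\qquad\rho:=\sigma^{K+1}.$$
With $u(t):=G(t,0)$ and $e:=\partial_wG(0)$, define
$$H_j(t):=f\big(u(t)+\tfrac12A_je\big)-f\big(u(t)+A_je\big)\qquad(t\in I,\ 1\le j\le K).$$
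Each $H_j$ is $2L^2$-Lipschitz, and $|H_j|\le\frac12L^2A_j$. We will find a $K\times K$ matrix of difference quotients of these functions that is both nearly triangular and nearly of rank at most $m$.

*Step 1: Oscillation of $H_j$.* A *$j$-cell* is an interval $[iP_j,(i+1)P_j]\subset I$ with $i\in\mathbb Z$. Its *core* is its second quarter, on which $a_j$ increases from $A_j/2$ to $A_j$. The core is a union of $(j+1)$-cells. Call every $1$-cell *admissible*, and call a $(j+1)$-cell admissible if it lies in the core of an admissible $j$-cell.

On the core of an admissible $j$-cell, we have $a_i\ge A_j$ for $i<j$ and $a_i\le A_j/2$ for $i>j$. On this core, therefore,
$$\phi_0(t,A_j/2)-\phi_0(t,A_j)=2^{-j}a_j(t)+\text{const}.$$
As $l\to\infty$, uniformly for $t\in I$ and $0\le w\le A_j$,
$$G(t,w)=u(t)+we+o(A_j),\qquad\psi(t,w)=\psi(t,0)+w\,\partial_w\psi(0)+o(A_j).$$
It follows that $H_j=2^{-j}a_j+\text{const}+o(A_j)$ on the core. For large $l$, the increment of $H_j$ across the core is thus at least $2^{-K}A_j/4=\sigma P_j/2$. Hence the $3L^2$-Lipschitz function
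$$\tilde H_j(t):=H_j(t)-\sigma t$$
has increment at least $\sigma P_j/4$ across the core.

*Step 2: Coloring by subgradients.* For $t\in I$ and $j\le K$, choose
$$y_j(t)\in\partial f\big(u(t)+\tfrac12A_je\big),\qquad\hat y_j(t)\in\partial f\big(u(t)+A_je\big).$$
Partition $B_L\subset\mathbb R^m$ into at most $C\rho^{-m}$ pieces of diameter at most $\rho$. The *color* of $t$ is the list of pieces that contain these $2K$ vectors. The number $Q$ of colors is at most $C\rho^{-2Km}$.

If $y\in\partial f(\zeta)$ and $y'\in\partial f(\zeta')$, then
$$0\le f(\zeta')-f(\zeta)-\langle y,\zeta'-\zeta\rangle\le\langle y'-y,\zeta'-\zeta\rangle .$$
For $s$ and $t$ of the same color and all $j\le K$, this yields
$$\big|H_j(s)-H_j(t)-\langle y_j(t)-\hat y_j(t),\,u(s)-u(t)\rangle\big|\le L\rho|s-t|.\tag{10}$$
Moreover, $Q/(\sigma\rho)\le C\varepsilon^{-E(m)}$, whereas $N\ge\varepsilon^{-E(m)-1}$. So, for large $l$,
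$$N\ge48L^4Q/(\sigma\rho).\tag{11}$$

*Step 3: A configuration of one color.* We claim that, for $j=K+1,K,\dots,1$, every admissible $j$-cell contains points $t,s_j,\dots,s_K$ of the same color such that
$$H_k(s_k)-H_k(t)\ge\sigma(s_k-t),\qquad s_k-t\ge L^2P_{k+1}/\rho\qquad(j\le k\le K).\tag{12}$$
We call $t$ the *base point*. For $j=K+1$ any point $t$ will do.

Assume the claim for $j+1$, and take an admissible $j$-cell. By Step 1 and the intermediate value theorem, its core contains points $\tau_0<\dots<\tau_Q$ with
$$\tilde H_j(\tau_{i+1})-\tilde H_j(\tau_i)=\Delta:=\frac{\sigma P_j}{4Q}.$$
Each $\tau_i$ lies in an admissible $(j+1)$-cell. Let $t_i$ be the base point of a configuration in that cell. By (11),
$$|t_i-\tau_i|\le P_{j+1}\le\frac{\Delta}{12L^2}.$$
Since $\tilde H_j$ is $3L^2$-Lipschitz, we obtain for $i<i'$
$$\tilde H_j(t_{i'})-\tilde H_j(t_i)\ge\frac\Delta2,\qquad t_{i'}-t_i\ge\frac{\Delta}{6L^2}\ge\frac{L^2P_{j+1}}\rho .$$
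The last inequality again uses (11). Two of the $Q+1$ base points, say $t_i$ and $t_{i'}$ with $i<i'$, have the same color. Adding $s_j:=t_{i'}$ to the configuration based at $t_i$ proves the claim.

*Step 4: The rank estimate.* Take a configuration for $j=1$, and consider the $K\times K$ matrices with entries
$$b_{ik}:=\frac{H_i(s_k)-H_i(t)}{s_k-t},\qquad b'_{ik}:=\Big\langle y_i(t)-\hat y_i(t),\frac{u(s_k)-u(t)}{s_k-t}\Big\rangle .$$
All entries are bounded by $2L^2$, and $|b_{ik}-b_{ik}'|\le L\rho$ by (10). The second matrix has rank at most $m<K$, so its determinant vanishes.

By (12), $b_{kk}\ge\sigma$. For $i>k$, we also have $|b_{ik}|\le L^2A_i/(s_k-t)\le\rho$. The upper triangular part of $(b_{ik})$ therefore has determinant at least $\sigma^K$, and it differs entrywise from $(b'_{ik})$ by at most $(L+1)\rho$. Hence
$$\sigma^K\le C\rho=C\sigma^{K+1}.$$
This is false for large $l$, since $\sigma\to0$. □

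**Theorem 5.3** *Let $n\ge2$.*

a) *Let $\mu$ be a modulus that is not $O(h^\alpha)$ as $h\downarrow0$ for any $\alpha>0$. Then there is a Lipschitz function on $\mathbb R^n$ that is $\mu$-semiconvex near every point and amenable at no point.*

b) *For every $m$, there are $\alpha\in(0,1)$ and a lower-$C^{1,\alpha}$ function on $\mathbb R^n$ that has no representation through $\mathbb R^m$ at any point.*

*Proof* For a), put $k_l:=l$. There are arbitrarily large multiples $N$ of $4$ with $N^{-1/l}\le\mu(N^{-l-1})$. Otherwise, monotonicity would give $\mu(h)=O(h^{1/(l(l+1))})$. So the $N_l$ can be chosen to satisfy the hypothesis of Lemma 5.1, and then $\varepsilon_l\to0$.

For b), put $k_l:=k:=E(m)+1$, $N_l:=4^l$ and $\mu(h):=h^{1/(k(k+1))}$. The hypothesis of Lemma 5.1 holds with equality.

In both cases, let $S$ be the union of the graphs of the $a_j$, which is a null set in $\mathbb R^2$. Strict differentiability at a point is preserved by convergent series with summable Lipschitz constants. Hence $\phi_0$ is strictly differentiable at every point outside $S$.

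Choose inductively a dense sequence $(x^i)$ in $\mathbb R^2$ with $x^i-x^j\notin S$ for all $i\ne j$. Set
$$\phi(x):=\sum_{i\ge1}2^{-i}\big(\phi_0(x-x^i)-\phi_0(-x^i)\big).$$
By Lemma 5.1, $\phi$ is Lipschitz and satisfies (2) on $\mathbb R^2$. For each $i$, we have $2^i\phi(x^i+\cdot)=\phi_0+\psi_i$, where $\psi_i$ is strictly differentiable at $0$. Proposition 5.2 excludes a representation at $x^i$, through any finite-dimensional space in case a), and through $\mathbb R^m$ in case b).

Regard $\phi$ as a function on $\mathbb R^n$ that depends only on the first two variables. Suppose it had a representation of the excluded kind at some point. By Lemma 2.2 b), we could restrict the inner mapping to the coordinate plane through that point. This would give representations of the planar function at all points of an open set, and hence at some $x^i$, a contradiction. □

Part a) applies, for instance, to any modulus that equals $1/\log(1/h)$ for small $h>0$.

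## 6 Functions of One Variable

The obstruction in Section 5 uses a direction transversal to the oscillating kinks. On the line there is no such direction, and the modulus plays no role.

Let $\phi$ satisfy (2) on an open interval. Then $v_s-v_t\ge-2\kappa\mu(s-t)$ for $s>t$, so the bounded function $v$ has one-sided limits everywhere. Since $\phi$ is a primitive of $v$, it has one-sided derivatives, and its *jump*
$$J_\phi(t):=\phi'_+(t)-\phi'_-(t)=v_{t+}-v_{t-}$$
is nonnegative. The existence of one-sided limits has two further consequences. A compact subinterval contains only finitely many points with $J_\phi>\varepsilon$, for each $\varepsilon>0$. Also, two such functions with the same jumps differ by a $C^1$ function.

**Theorem 6.1** *Every function that is lower-$C^1$ near $\bar t\in\mathbb R$ has a representation at $\bar t$ through $\mathbb R^4$.*

*Proof* Let $I$ be a small compact interval with $\bar t$ in its interior, and write $J:=J_\phi$. We sort the jumps by size into finite sets
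$$T_k:=\{t\in I\mid\varepsilon_{k+1}<J(t)\le\varepsilon_k\},\qquad\varepsilon_k\downarrow0 .$$
The sets with odd index will share one coordinate of the inner mapping, and those with even index another.

We construct the thresholds $\varepsilon_k$, weights $c_k>0$ and smooth functions $\gamma_k$ on $I$ inductively. Let $\sigma_k$ be the sum of the $\gamma_l$ with $l<k$ and $l\equiv k\pmod2$, so that $\sigma_1=\sigma_2=0$. At step $k$, put
$$c_k:=\frac{2^{-k}}{1+\|\sigma_k\|_{C^2(I)}}.$$
Let $\varepsilon_1:=1+\sup_IJ$, and let $\varepsilon_k:=\min\{\varepsilon_{k-1}/2,\,2^{-k}c_k\}$ for $k\ge2$. For $k\ge2$ this determines $T_{k-1}$, and we finish the step by constructing $\gamma_{k-1}$. The induction is well defined because $\sigma_k$ involves only indices up to $k-2$.

The function $\gamma_k$ has the form $\rho_k\Pi_k$, where $\rho_k$ is smooth and positive and
$$\Pi_k(t):=\prod_{\tau\in T_k}(t-\tau)\prod_{\substack{l<k\\ l\equiv k\ (\mathrm{mod}\ 2)}}\ \prod_{\tau\in T_l}(t-\tau)^2 .$$
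We require
$$2c_k|\gamma_k'|=J\ \text{ on }T_k,\qquad|\gamma_k'|\le\frac{2\varepsilon_k}{c_k}\ \text{ on }I,\qquad|\gamma_k|\le\tfrac14|\gamma_{k-2}|\ \text{ on }I\ \ (k\ge3).\tag{13}$$

To achieve this, fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$ and $|\chi'|\le2$. For small $r>0$, put
$$\rho_k(t):=r+\sum_{\tau\in T_k}\Big(\frac{J(\tau)}{2c_k|\Pi_k'(\tau)|}-r\Big)\chi\Big(\frac{t-\tau}r\Big).$$
The first condition in (13) holds by construction. The product rule gives $|\gamma_k'|\le3\varepsilon_k/(2c_k)+o(1)$ as $r\downarrow0$, which yields the second. For the third, note that $\Pi_k/\Pi_{k-2}$ is a polynomial vanishing on $T_k$. Hence $\rho_k\Pi_k/\Pi_{k-2}=O(r)$ uniformly on $I$, while $\rho_{k-2}$ is bounded away from zero.

By (13), the series
$$\gamma^{(1)}:=\sum_{k\text{ odd}}\gamma_k,\qquad\gamma^{(0)}:=\sum_{k\text{ even}}\gamma_k$$
converge in $C^1(I)$. Consider the tails
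$$R_k:=\gamma^{(k\bmod2)}-\sigma_k=\gamma_k+\gamma_{k+2}+\cdots .$$
Since $|R_k-\gamma_k|\le|\gamma_k|/3$, the zeros of $R_k$ are those of $\Pi_k$. At these zeros all later terms vanish to second order, so $R_k'=\gamma_k'$ there. Thus, in the interior of $I$, the function $c_k|R_k|$ has jump $J$ on $T_k$ and no other jumps.

Now define
$$F(t,\zeta_0,\zeta_1):=\sum_{k\ge1}\Big(c_k|\zeta_{k\bmod2}-\sigma_k(t)|+2^{-k}t^2\Big).$$
Since $c_k|\sigma_k''|\le2^{-k}$, each summand is a maximum of two convex functions on $I\times\mathbb R^2$. The Lipschitz constants of the summands are summable. So $F$ is convex and Lipschitz there, and infimal convolution with a large multiple of the norm extends it to a finite convex function on $\mathbb R^3$.

The function $t\mapsto F(t,\gamma^{(0)}(t),\gamma^{(1)}(t))$ is lower-$C^1$, and its one-sided derivatives can be computed term by term. It therefore has the same jumps as $\phi$ in the interior of $I$. Consequently,
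$$\phi(t)=F\big(t,\gamma^{(0)}(t),\gamma^{(1)}(t)\big)+g(t)$$
with $g\in C^1$. This is a representation with inner mapping $t\mapsto(t,\gamma^{(0)}(t),\gamma^{(1)}(t),g(t))$. □

*Proof of Theorem 1.1* If $n=1$, statement i) follows from Theorem 6.1. If $\mu(h)=O(h^\alpha)$, we may assume $\alpha<1$, and i) follows from Theorem 3.2. In all remaining cases, Theorem 5.3 a) shows that i) fails. □

## 7 Final Remarks

Theorem 3.2 extends the identification of finite lower-$C^2$ functions with convex-composite ones to the Hölder scale, with an arbitrarily small loss in the exponent. Theorem 4.1 describes the corresponding extended real-valued class. Theorem 5.3 shows that, in two or more variables, no weaker modulus of semiconvexity guarantees a representation. In particular, the class of finite functions covered by the smoothing theory of [4] under BCQ is strictly smaller than lower-$C^1$ when $n\ge2$. By Theorem 6.1, the two classes agree locally when $n=1$.

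Three questions are not settled here.

- Theorem 1.1 classifies moduli, not individual functions. Every $C^1$ function is amenable, however poor its modulus, and we have no intrinsic test for amenability with a merely $C^1$ inner mapping when $n\ge2$.
- Proposition 3.4 excludes the endpoint $\beta=\alpha$ only for a universal inner mapping. It leaves open the case of an inner mapping adapted to $\phi$.
- For small $\alpha$, the least dimension of a universal inner mapping lies between $n/\alpha$ and $Cn\alpha^{-1}\log(1/\alpha)$. We do not know whether the logarithm is needed.
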